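\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathbf G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Observation sets with equal prediction errors]{Observation sets with equal
prediction errors for all stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Let a complex $q$-variate weakly stationary process over a discrete abelian group
$\G$ be predicted at $0$ from its values on a set $S$, and let $\delta_S$ be the
$q$-th root of the determinant of the error matrix. For every $q\ge2$ we find all
pairs $S,T$ such that $\delta_S=\delta_T$ for all processes. They are built from
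cosets, half-spaces and arcs of cyclically ordered groups. In particular, we obtain
all sets for which $\delta_S$ is invariant under time reversal. For $\G=\Z$ we also
solve the case $q=1$, where the answer is different.

\section{\bf Introduction}

In 1957/58 {\sc N.~Wiener} and {\sc P.~Masani} \cite{WM}, and {\sc H.~Helson} and
{\sc D.~Lowdenslager} \cite{HL}, proved the matrix version of Szeg\"o's formula. It
has two remarkable by-products. The error matrices for prediction from the past and
from the future have the same determinant, although the matrices themselves can be
very different, cf.~\cite{CKG}. And for a random field all half-spaces yield the same
determinant. A third coincidence of this kind, familiar from the recursion of
{\sc P.~Whittle} \cite{Wh}, concerns the sets $\{1,\dots,n\}$ and $\{-n,\dots,-1\}$.
{\sc M.~Frank} and {\sc L.~Klotz} \cite{FK} considered the quantity
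$\delta_S=[\det\Delta_S]^{1/q}$ for the error matrix $\Delta_S$ of an arbitrary
observation set $S$ in a discrete abelian group $\G$. They proved a duality relation
for it and computed it for several sets. Related extremal problems are treated in
\cite{FKL}.

Here we ask to what extent the functional $\delta_S$ determines the set $S$. In other
words, what is the full list of coincidences of which the three above are instances?
We have not found this question in the literature. In Section three we show that for
$q\ge2$ the identity $\delta_S=\delta_T$ is equivalent to a counting condition on sets
of at most four points. If that condition fails, then $\delta_S$ and $\delta_T$ are not
even comparable for $q=4$. Section four contains the main result, an explicit
description of all pairs which satisfy it.

Section five deals with time reversal. For instance, if $\theta$ is irrational and
$0<t\le1$, then
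\[
   S=\{n\in\Z : 0<n\theta-\lfloor n\theta\rfloor<t\}
\]
satisfies $\det\Delta_S=\det\Delta_{-S}$ for every multivariate stationary sequence,
whereas the observation set of Nakazi's prediction problem does not. In Section six we
prove that the errors of univariate sequences determine $S\subseteq\Z\setminus\{0\}$ up
to independent reflections of periodic layers. Univariate processes over other groups
are not classified here.

The closest earlier result known to us belongs to symbolic dynamics.
{\sc S.~Barbieri}, {\sc S.~Labb\'e} and {\sc \v S.~Starosta} \cite{BLS} characterized
Sturmian sequences by means of finite alterations under which every pattern gains as
many occurrences as it loses. Our counting condition is of the same nature, but it
compares alterations of two sets which may differ at infinitely many places. Partial
reversals like those of Section six occur in the theorem of {\sc A.~Boussa\"{\i}ri}
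et al.\ on tournaments with the same $3$-cycles \cite{BILT} and in the classification
of equal ribbon Schur functions \cite{BTW}. Other borrowed ideas are credited where
they are used.

\section{\bf Preliminaries}

We largely keep the notation of \cite{FK}. Thus $\lambda$ is the normalized Haar measure
of the dual group $\G^*$, and $e_g$ is the character of $\G^*$ given by $g\in\G$. The
letters $S,T$ stand for subsets of $\G\setminus\{0\}$, and $S^0=S\cup\{0\}$,
$S^c=\G\setminus S^0$. The $q\times q$-matrix valued trigonometric polynomials with
frequencies in $S$ form the set $\mathcal T(S)$. We write $\Tr$ for the ordinary trace
and $\|\cdot\|$ for the operator norm.

All weakly stationary processes are complex. Let $(X_g)$ be a $q$-variate one with an
arbitrary spectral measure $M$. The error matrix $\Delta_S=\Delta_S(M)$ of the best
linear prediction of $X_0$ from $X_g$, $g\in S$, is characterized by
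\begin{equation}\label{2.1}
   \xi\Delta_S\xi^*=\inf_{F\in\mathcal T(S)}\int\xi(I-F)\,dM\,(I-F)^*\xi^*
\end{equation}
for all rows $\xi\in\mathbb C^q$, and $\delta_S=[\det\Delta_S]^{1/q}$. A density $W$ is
identified with $W\,d\lambda$. By $\mathcal P_q$ we denote the set of $q\times q$
trigonometric polynomials which are positive definite everywhere.

By \eqref{2.1} the matrix $\Delta_S$ decreases as $S$ grows, and it is the limit of
$\Delta_E$ along the finite subsets $E$ of $S$. Moreover
$\Delta_S(M+\varepsilon I)\ge\varepsilon I$, and these matrices tend to $\Delta_S(M)$ as
$\varepsilon\downarrow0$. For a finite set $B$ let
$\Gamma_B=(\int e_{g-h}\,dM)_{g,h\in B}$, with $\det\Gamma_\emptyset=1$. If $E$ is finite
and $\Gamma_E$ is regular, then $\Delta_E$ is the Schur complement of $\Gamma_E$ in
$\Gamma_{E^0}$, so that
\begin{equation}\label{2.2}
   \det\Delta_E=\det\Gamma_{E^0}/\det\Gamma_E .
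\end{equation}

A tuple $m=(m_1,\dots,m_k)\in\G^k$, $k\ge1$, has the partial sums $s_i=m_1+\dots+m_i$.
We call $s_1,\dots,s_{k-1}$ its \emph{inner sums}, and we call $m$ \emph{closed} if
$s_k=0$. For a permutation $\sigma$ put $m_\sigma=(m_{\sigma(1)},\dots,m_{\sigma(k)})$.

\begin{lemma}\label{L2.1}
Let $F=\sum_gC_ge_g$ be a Hermitian trigonometric polynomial with
$\sum_g\|C_g\|<1/2$. Then
\[
   \Delta_S(I-F)=I-\sum C_{m_1}\cdots C_{m_k},
\]
where $m$ runs through all closed tuples whose inner sums belong to $S$. The norms of
the terms of the series add up to less than one.
\end{lemma}

\begin{proof}
The last assertion follows from $\sum_{k\ge1}2^{-k}=1$. We have
$\Gamma_B=I-(C_{h-g})_{g,h\in B}$. For finite $S$ insert the Neumann series of
$\Gamma_S^{-1}$ into the Schur complement. For infinite $S$ pass to the limit along
finite subsets.
\end{proof}

\begin{lemma}\label{L2.2}
Let $D$ be a function on the closed $k$-tuples such that
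$\sum_mD(m)\Tr(C_{m_1}\cdots C_{m_k})=0$ for every Hermitian $q\times q$ trigonometric
polynomial $F=\sum_gC_ge_g$. Then
\[
   \sum_\sigma D(m_\sigma)\Tr(A_{\sigma(1)}\cdots A_{\sigma(k)})=0
\]
for every closed $k$-tuple $m$ and all $q\times q$-matrices $A_1,\dots,A_k$.
\end{lemma}

\begin{proof}
For $F=F_1+tF_2$ with Hermitian $F_1,F_2$ the first sum is a polynomial in $t$ which
vanishes for real $t$. Hence it vanishes for every $F$, Hermitian or not. Take
$F=\sum_it_iA_ie_{m_i}$ and read off the coefficient of $t_1\cdots t_k$.
\end{proof}

\section{\bf A counting criterion}

For a finite set $P\subseteq\G$ define
\[
   N_S(P)=|\{p\in P : P-p\subseteq S^0\}| .
\]
This number does not change if $P$ is translated.

\begin{theorem}\label{T3.1}
For $S,T\subseteq\G\setminus\{0\}$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta_S(M)=\delta_T(M)$ for every $q$ and every spectral measure $M$.
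\item[(ii)] $\delta_S(W)=\delta_T(W)$ for all $W\in\mathcal P_2$.
\item[(iii)] Both $\delta_S/\delta_T$ and $\delta_T/\delta_S$ are bounded on $\mathcal P_4$.
\item[(iv)] $N_S(P)=N_T(P)$ whenever $|P|\le4$.
\item[(v)] $N_S(P)=N_T(P)$ for every finite set $P$.
\end{enumerate}
\end{theorem}

We call such sets $S$ and $T$ \emph{equivalent}. Adjoining an identity block to $W$ does
not alter $\det\Delta_S$. Therefore equality of $\delta_S$ and $\delta_T$ for any one
fixed $q\ge2$ already means equivalence.

The proof requires a lemma. For a finite set $V\subseteq\G$ let $[B]$ denote the unit
mass at the subset $B$ of $V$, and put
\begin{multline*}
   \mu_V=\sum_{v\in V}\big([V\cap(v+S^0)]-[V\cap(v+S)]\big)\\
        -\sum_{v\in V}\big([V\cap(v+T^0)]-[V\cap(v+T)]\big).
\end{multline*}

\begin{lemma}\label{L3.2}
Condition {\rm(iv)} implies {\rm(v)}, and {\rm(v)} implies $\mu_V=0$ for all $V$.
\end{lemma}

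\begin{proof}
A set $P$ lies in $v+S^0$ but not in $v+S$ if and only if $v\in P$ and
$P-v\subseteq S^0$. Hence
\[
   \sum_{P\subseteq B\subseteq V}\mu_V(B)=N_S(P)-N_T(P),\qquad P\subseteq V .
\]
M\"obius inversion yields the second assertion. If (v) fails, let $V$ be a minimal set
with $c=N_S(V)-N_T(V)\ne0$. Inversion now gives $\mu_V(B)=(-1)^{|V\setminus B|}c$ for
all $B\subseteq V$. So
\[
   2^{|V|}\le\sum_B|\mu_V(B)|\le4|V| ,
\]
which forces $|V|\le4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3.1}]
Clearly (i) implies (ii) and (iii), and (iv) implies (v) by the lemma.

\smallskip
(ii)$\Rightarrow$(iv). We expand over closed walks, as {\sc M.~Kac} \cite{Ka} did for
Toeplitz determinants. Let $F$ be as in Lemma \ref{L2.1}, and insert the series of that
lemma into
\[
   -\log\det\Delta_S=\sum_{j\ge1}j^{-1}\Tr(I-\Delta_S)^j .
\]
Write $P(m)=\{s_1,\dots,s_k\}$. A closed tuple $m$ contributes if and only if
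$P(m)\subseteq S^0$, and then its weight is $|\{i:s_i=0\}|^{-1}$. The $i$-th cyclic
rotation of $m$ has the partial sums $s_l-s_i$, $1\le l\le k$. So the weights of the $k$
rotations add up to $N_S(P(m))$. Since the trace is invariant under rotation,
\[
   -\log\det\Delta_S(I-F)=\sum_{k\ge1}\frac1k\sum_{m\in\G^k\text{ closed}}
        N_S(P(m))\Tr(C_{m_1}\cdots C_{m_k}).
\]
Replace $F$ by $tF$ and compare the coefficients of $t^4$ for $S$ and $T$. We see that
Lemma \ref{L2.2} applies with $q=2$, $k=4$ and $D(m)=N_S(P(m))-N_T(P(m))$. Let
$A_1,\dots,A_4$ be the matrix units $E_{11},E_{12},E_{22},E_{21}$, as in the staircase
argument from the theory of polynomial identities. The trace of their permuted product
is one for the four rotations and zero otherwise. Thus $D(m)=0$. Every non-empty set of
at most four points is a translate of $P(m)$ for some closed $4$-tuple $m$.

\smallskip
(iii)$\Rightarrow$(iv). Let $1\le k=|P|\le4$ and
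\[
   W_t=I-\frac tk\,(e_{p'-p})_{p,p'\in P},\qquad 0<t<1 .
\]
Then $W_t\ge(1-t)I$. The $p$-th component of $X_g$ is orthogonal to the $p'$-th component
of $X_{g'}$ unless $g-p=g'-p'$. So the components split into mutually orthogonal classes
of $k$ elements, and any $n$ members of one class have the Gram determinant $1-tn/k$. The
components of $X_0$ lie in different classes. In the class of the $p$-th one,
$n_p=|(P-p)\cap S|$ members are observed. Therefore
\[
   \det\Delta_S(W_t)=\prod_{p\in P}\frac{k-t(n_p+1)}{k-tn_p}.
\]
We have $n_p\le k-1$, with equality for exactly $N_S(P)$ points $p$. Hence the product
has the exact order $(1-t)^{N_S(P)}$ as $t\uparrow1$. After adjoining an identity block
to $W_t$ we infer $N_S(P)=N_T(P)$ from (iii).

\smallskip
(v)$\Rightarrow$(i). It suffices to treat $M+\varepsilon I$. Then all $\Gamma_B$ are
regular, and $f(S)=\log\det\Delta_S$ is a bounded decreasing function of $S$. By Lemma
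\ref{L3.2} we have $\sum_B\mu_V(B)\log\det\Gamma_B=0$. By \eqref{2.2} and stationarity
this reads
\[
   \sum_{v\in V}f(S\cap(V-v))=\sum_{v\in V}f(T\cap(V-v)).
\]
Let $E\subseteq T$ be finite and $0<\eta<1$. As $\G$ is amenable, there is a non-empty $V$
such that $E\subseteq V-v$ for at least $(1-\eta)|V|$ points $v\in V$. It follows that
$f(S)\le(1-\eta)f(E)+\eta f(\emptyset)$. Hence $f(S)\le f(T)$, and by symmetry equality
holds.
\end{proof}

\begin{remark}
Three points do not suffice in (iv). Let $S=\{-1\}\cup\{2,3,\dots\}\subseteq\Z$ and
$T=-S$. The relation $b-a\in S$ is a tournament, and a tournament on at most three points
has as many sources as sinks. So $N_S(P)=N_T(P)$ for $|P|\le3$. But $P=\{0,1,2,4\}$ gives
$N_S(P)=0$ and $N_T(P)=1$.
\end{remark}

\section{\bf Description of equivalent sets}

A \emph{half-space} of an abelian group is the set of positive elements of a translation
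invariant total order. The trivial group has the empty half-space.

Let $L$ be a totally ordered abelian group, and let $z>0$ be an element such that every
element of $L$ is majorized by a multiple of $z$. Let $\rho$ be a homomorphism of $L$ onto
a group $Q$ with kernel $\Z z$. If $J$ is an initial segment of $\{a\in L:0<a<z\}$,
possibly empty or full, we call $\rho(J)$ an \emph{arc} of $Q$. The model is
$L=\mathbb R$, $z=1$, $J=(0,t)$. The arcs of $\Z$ will be listed in Section five.

\begin{theorem}\label{T4.1}
Two subsets $S,T$ of $\G\setminus\{0\}$ are equivalent if and only if
\begin{equation}\label{4.1}
   S=R\cup\pi^{-1}(-A)\cup K_1,\qquad T=R\cup\pi^{-1}(A)\cup K_2,
\end{equation}
where $K\subseteq H$ are subgroups of $\G$, $\pi:H\to H/K$ is the quotient map,
$R\subseteq\G\setminus H$ is a union of cosets of $H$, $A$ is an arc of $H/K$, and
$K_1,K_2$ are half-spaces of $K$.
\end{theorem}

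The essential step is to extract a cyclic order from the relations $\mu_V=0$.

\begin{lemma}\label{L4.2}
Let $S\ne T$ be equivalent, and let $H$ be the subgroup generated by the symmetric
difference $S\triangle T$. The set of symbols $\Omega=\{l_v,r_v:v\in H\}$ carries a cyclic
order which is invariant under translation of the indices and has the following property.
For $v\in H\setminus\{0\}$,
\begin{equation}\label{4.2}
\begin{split}
   -v\in S&\iff l_v\text{ comes after }l_0\text{ and before }r_0,\\
   -v\in T&\iff r_v\text{ comes after }l_0\text{ and before }r_0 .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
For a finite set $V\subseteq H$ consider the directed graph $\mathcal G_V$ formed by the
$2|V|$ edges
\[
   l_v:\ V\cap(v+S)\to V\cap(v+S^0),\qquad r_v:\ V\cap(v+T^0)\to V\cap(v+T),
\]
$v\in V$. Its vertices are subsets of $V$. The edge $l_v$ inserts the point $v$, the edge
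$r_v$ deletes it, and no other edge affects it. At a vertex $B$ the indegree minus the
outdegree equals $\mu_V(B)=0$. Hence the edges can be partitioned into simple directed
cycles.

A cycle which contains one of $l_v,r_v$ contains the other. If $u,v\in V$ and
$u-v\in S\triangle T$, then $u$ belongs to the end points of exactly one of these two
edges. So their cycle also contains $l_u$ and $r_u$. Call $V$ connected if any two of its
points can be joined within $V$ by steps from $\pm(S\triangle T)$. For connected $V$ we
conclude that $\mathcal G_V$ is a single simple cycle. This orders its edges cyclically.

Let $V\subseteq V'$ both be connected. The map $B\mapsto B\cap V$ turns $\mathcal G_{V'}$
into a closed walk which uses each edge of $\mathcal G_V$ once. A simple cycle can be
traversed in only one cyclic order, so the two orders are compatible. Every finite subset
of $H$ lies in a connected one. We thus obtain a cyclic order on $\Omega$. It is invariant,
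since translation by $h$ maps $\mathcal G_V$ onto $\mathcal G_{V+h}$.

Finally, let $V$ be connected and contain $0$ and $v$. The vertices of $\mathcal G_V$ which
contain $0$ are those passed after $l_0$ and before $r_0$. The end points of $l_v$ contain
$0$ if and only if $-v\in S$, and those of $r_v$ if and only if $-v\in T$. This is
\eqref{4.2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4.1}]
\emph{Sufficiency.} We verify (v). Count the points $p\in P$ separately in each coset of
$H$, which after a translation may be taken to be $H$ itself. The condition
$(P\setminus H)-p\subseteq R$ does not depend on $p\in H$. So we may assume that
$\emptyset\ne P\subseteq H$. Every coset of $K$ which meets $P$ contains exactly one
$p\in P$ with $(P-p)\cap K\subseteq K_1^0$, and likewise for $K_2$. Hence
\[
   N_S(P)=N_{-A}(\pi P),\qquad N_T(P)=N_A(\pi P).
\]
Let $A=\rho(J)$ and $k=|\pi P|$. The set $\rho^{-1}(\pi P)$ is an increasing sequence
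$(p_i)_{i\in\Z}$ with $p_{i+k}=p_i+z$. Since $J$ is an initial segment,
\begin{align*}
   \pi P-\rho(p_i)\subseteq A^0&\iff p_{i+k-1}-p_i\in J\cup\{0\},\\
   \pi P-\rho(p_i)\subseteq -A^0&\iff p_i-p_{i-k+1}\in J\cup\{0\}.
\end{align*}
The two conditions hold for equally many residues $i$ modulo $k$.

\smallskip
\emph{Necessity.} If $S=T$, take $H=\{0\}$. Otherwise let $H$ be as in Lemma \ref{L4.2},
put $R=S\setminus H=T\setminus H$, and let $x,y$ be the indicator functions of $S,T$. Let
$h\in S\triangle T$ and $u\notin H$. Condition (iv) for $P=\{0,h\}$ gives
$x(h)+x(-h)=y(h)+y(-h)$. For $P=\{0,h,u\}$ we have
\[
   N_S(P)=x(h)x(u)+x(-h)x(u-h)+x(-u)x(h-u).
\]
Subtracting $N_T(P)$ we get $(x(h)-y(h))(x(u)-x(u-h))=0$. So $R$ is a union of cosets of
$H$.

Next we unwind the cyclic order, as in Rieger's theorem on cyclically ordered groups,
cf.~\cite{Fu}. Cut $\Omega$ into a totally ordered set with least element $l_0$, and order
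$\Z\times\Omega$ lexicographically. Let $z(n,\omega)=(n+1,\omega)$. The translation
$\omega\mapsto\omega+h$ lifts to an increasing bijection which commutes with $z$: send
$(n,\omega)$ to $(n,\omega+h)$ if $\omega+h\ge l_h$, and to $(n+1,\omega+h)$ otherwise. Such
a lift is unique up to powers of $z$, because a lift of the identity which fixes $(0,l_0)$
preserves each set $\{n\}\times\Omega$. The lifts form a group $\tilde H$ which acts freely,
and $\tilde H\to H$ is onto with kernel generated by $z$.

This group is abelian. Indeed, for $a,b\in\tilde H$ we have $ab=z^jba$ for some $j$, and
$z^{-c}\le a\le z^c$ pointwise for some $c$. Hence
\[
   z^{-c}b^n\le ab^n=z^{jn}b^na\le z^{jn+c}b^n
\]
for all $n\in\Z$, which forces $j=0$. From now on we write $\tilde H$ and its action
additively.

Put $l=(0,l_0)$, $r=(0,r_0)$ and
\[
   U_1=\{a:l+a>l\},\qquad U_2=\{a:r+a>r\},\qquad C=\{a:l+a<r\}.
\]
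Then $U_1,U_2$ are half-spaces of $\tilde H$. In both orders $z$ is positive and its
multiples majorize every element. By \eqref{4.2},
\begin{equation}\label{4.3}
   -(S\cap H)\text{ and }T\cap H\text{ are the images of }C\cap U_1\text{ and }C\cap U_2 .
\end{equation}
We have $0\in C$ and $nz\notin C$ for $n\ge1$. Moreover
\begin{equation}\label{4.4}
   C-U_i\subseteq C,\qquad i=1,2 .
\end{equation}
For if $a\in C$, then $l+a-u<l+a<r$ for $u\in U_1$, and $l+a-u<r-u<r$ for $u\in U_2$.

The subgroup $\tilde K=\{a:C+a=C\}$ is contained in $C$ and so meets $\Z z$ trivially.
Hence it is mapped isomorphically onto a subgroup $K$ of $H$. By \eqref{4.4} both sets
$U_i\setminus\tilde K$ are equal to
\[
   U=\{a:C-a\subsetneq C\}.
\]
This set is closed under addition and invariant under $\tilde K$. It therefore defines a
total order on $L=\tilde H/\tilde K$. The class of $z$ is positive, its multiples majorize
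every element, and it generates the kernel of the natural map $\rho:L\to H/K$. By
\eqref{4.4} the image $J$ of $C\cap U$ in $L$ is an initial segment of the open interval
between $0$ and this class. So $A=\rho(J)$ is an arc of $H/K$. Since $C\cap U$ is invariant
under $\tilde K$, its image in $H$ is $\pi^{-1}(A)$. Finally,
\[
   C\cap U_i=(C\cap U)\cup(\tilde K\cap U_i),
\]
and $\tilde K\cap U_i$ is mapped onto a half-space of $K$. Together with \eqref{4.3} this
gives \eqref{4.1}.
\end{proof}

\section{\bf Some applications}

Call $S$ \emph{reversible} if it is equivalent to $-S$.

\begin{corollary}\label{C5.1}
A set $S$ is reversible if and only if $S=R\cup A$, where $A$ is an arc of a subgroup $H$
of $\G$ and $R=-R\subseteq\G\setminus H$ is a union of cosets of $H$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{T4.1} with $K=\{0\}$. Conversely, if $S=-S$, take $H=\{0\}$.
Otherwise apply the preceding proof to the pair $-S,S$. It gives $R=-R$. By \eqref{4.3} and
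\eqref{4.4} the set $S\cap H$ is an arc of $H$, arising from $\tilde H$ ordered by $U_2$.
\end{proof}

For $\G=\Z$ this is quite explicit. Given $\theta\in\mathbb R$ and $n\ne0$, let
$\langle n\rangle_\theta$ be the fractional part of $n\theta$, except that
$\langle n\rangle_\theta=1$ if $n<0$ and $n\theta\in\Z$. Order $\Z\setminus\{0\}$
lexicographically by the pairs $(\langle n\rangle_\theta,n)$, and call this the
$\theta$-order.

\begin{corollary}\label{C5.2}
The arcs of $\Z$ are the sets $\pm A$, where $A$ is an initial segment of a $\theta$-order.
A finite set $S\subseteq\Z\setminus\{0\}$ is reversible if and only if $S=-S$ or
$S=\{d,2d,\dots,nd\}$ for some $d\ne0$ and $n\in\N$.
\end{corollary}

\begin{proof}
If $Q=\Z$, then $L=\Z w\oplus\Z z$ with $\rho(w)=1$. As the multiples of $z$ majorize every
element, there is a non-decreasing homomorphism $L\to\mathbb R$ with $z\mapsto1$. Let
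$\theta$ be the image of $w$. The kernel is trivial or infinite cyclic. After replacing
$\rho,w,\theta$ by their negatives if necessary, $nw+kz$ is therefore positive if and only
if $(n\theta+k,n)$ is lexicographically positive. Conversely, each $\theta$ defines such an
order on $L$. The map $\rho$ carries the interval $(0,z)$ onto $\Z\setminus\{0\}$ with the
$\theta$-order. This proves the first assertion.

For irrational $\theta$ the $\theta$-order has no least element. For rational $\theta$ with
denominator $d$ it begins with $d,2d,3d,\dots$. If $S$ is finite and $H\ne\{0\}$ in Corollary
\ref{C5.1}, then $R$ is empty. The second assertion follows.
\end{proof}

\begin{remark}
The value $\theta=0$ yields the classical sets $\{1,\dots,n\}$, $\N$ and
$\Z\setminus\{0,1,\dots,n\}$, up to reflection. Irrational values yield the example of the
introduction. In contrast, none of the sets
\[
   (-\N)\cup\{1,\dots,n\},\qquad(-\N)\cup\{n\},\qquad(-\N)\setminus\{-n\},\qquad n\in\N,
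\]
of \cite[Section 5]{FK} is reversible. For $P=\{0,n,3n\}$ we have $N_S(P)=1$ in all three
cases, while $N_{-S}(P)=2,2,0$, respectively.
\end{remark}

\begin{remark}
If $S$ and $T$ are equivalent, so are $S^c$ and $T^c$. Indeed, passing to these sets replaces
$\mu_V(B)$ by $-\mu_V(V\setminus B)$. The duality of \cite{FK} suggests this fact, but its
exactness hypothesis is not needed here.
\end{remark}

The same sets answer the corresponding question for Shannon's conditional entropy
$\mathrm H(\cdot\mid\cdot)$.

\begin{corollary}\label{C5.5}
The equality $\mathrm H(X_0\mid X_g,\,g\in S)=\mathrm H(X_0\mid X_g,\,g\in T)$ holds for all
strictly stationary processes over $\G$ with finitely many states if and only if $S$ and $T$
have the form \eqref{4.1}.
\end{corollary}

\begin{proof}
For sufficiency repeat the proof of (v)$\Rightarrow$(i) with the entropy of $(X_g)_{g\in B}$
in place of $\log\det\Gamma_B$. For necessity let $(Y_{c,p})_{p\in P}$, $c\in\G$, be
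independent vectors, each uniformly distributed on the $0$-$1$-vectors with even sum. The
process $X_g=(Y_{g-p,p})_{p\in P}$ has
$\mathrm H(X_0\mid X_g,\,g\in S)=(|P|-N_S(P))\log2$.
\end{proof}

\section{\bf Univariate sequences}

Now let $\G=\Z$ and $q=1$. Complex conjugation in \eqref{2.1} shows that
$\delta_S=\delta_{-S}$ for every $S$. We prove that all coincidences arise by applying this
symmetry within subgroups.

\begin{theorem}\label{T6.1}
For $S,T\subseteq\Z\setminus\{0\}$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta_S=\delta_T$ for all univariate weakly stationary sequences.
\item[(ii)] $\delta_S(W)=\delta_T(W)$ for all $W\in\mathcal P_1$.
\item[(iii)] There is a finite or infinite chain of subgroups
$\Z=H_0\supsetneq H_1\supsetneq\cdots$ with intersection $\{0\}$ such that each layer
$S\cap(H_k\setminus H_{k+1})$ is a union of cosets of $H_{k+1}$, and
$T\cap(H_k\setminus H_{k+1})$ is equal to this layer or to its negative.
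\end{enumerate}
\end{theorem}

For example, the sets $\{3^k(3j+\varepsilon_k):k\ge0,\ j\in\Z\}$ have the same univariate
prediction errors for all choices of signs $\varepsilon_k=\pm1$.

The numbers $N_S(P)$ cannot be recovered now, because scalar coefficients commute. For
$B\subseteq\Z$ and a tuple $m$ let $\nu_B(m)$ be the number of permutations $\sigma$ for which
all inner sums of $m_\sigma$ lie in $B$. Reading tuples backwards we find
\begin{equation}\label{6.1}
   \nu_{B+h}(m)=\nu_{-B}(m)\qquad\text{if }m_1+\dots+m_k=h .
\end{equation}
Lemma \ref{L2.1}, applied to $tF$, and Lemma \ref{L2.2} show that (ii) implies
\begin{equation}\label{6.2}
   \nu_S(m)=\nu_T(m)\qquad\text{for all closed tuples }m .
\end{equation}
By \eqref{6.1} this condition persists if $T$ is replaced by $-T$. Again $x$ and $y$ denote
the indicator functions of $S$ and $T$. The first of the following two lemmas is an arithmetic
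relative of the inversion theorem of \cite{BILT}.

\begin{lemma}\label{L6.2}
Assume \eqref{6.2} and $T\ne\pm S$. After replacing $T$ by $-T$ if necessary, there is a
non-zero odd periodic function $\gamma:\Z\to\{0,\pm1\}$, with group of periods $\Pi$, such that
\begin{equation}\label{6.3}
   x(g)=y(g)\quad\text{and}\quad x(g)-x(-g)=\gamma(g)\qquad\text{for }g\notin\Pi .
\end{equation}
\end{lemma}

Any non-zero odd periodic $\gamma$ with values in $\{0,\pm1\}$ has $\Pi\ne\Z$ and satisfies
\begin{equation}\label{6.4}
   \{\gamma=\varepsilon\}+u\subseteq\{\gamma=\varepsilon\}\text{ for one }
   \varepsilon\in\{\pm1\}\quad\Longrightarrow\quad u\in\Pi .
\end{equation}
Indeed, the inclusion is an equality since there are only finitely many residue classes, and
by oddness the equality also holds for $-\varepsilon$.

\begin{proof}[Proof of Lemma \ref{L6.2}]
For $m=(g,-g)$ condition \eqref{6.2} reads $x(g)+x(-g)=y(g)+y(-g)$. Hence also
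$x(g)x(-g)=y(g)y(-g)$, and the functions
\[
   \alpha(g)=x(g)-y(-g),\qquad\beta(g)=x(g)-y(g)
\]
are odd. We have $(\alpha+\beta)(g)=x(g)-x(-g)$ and $(\alpha-\beta)(g)=y(g)-y(-g)$. These
numbers have the same modulus, so $\alpha\beta=0$. For a closed triple,
\[
   \nu_S(m)=\sum_ix(m_i)\sum_ix(-m_i)-\sum_ix(m_i)x(-m_i).
\]
Thus $\sum_ix(m_i)$ and $\sum_ix(-m_i)$ have the same sum and the same product as their
counterparts for $y$. Comparing the squares of the differences we get
$\sum_i\alpha(m_i)\cdot\sum_i\beta(m_i)=0$. In particular,
\begin{equation}\label{6.5}
   \beta(b)\ne0,\quad\beta(a)=\beta(a+b)=0\quad\Longrightarrow\quad\alpha(a+b)=\alpha(a).
\end{equation}

Neither $\alpha$ nor $\beta$ vanishes identically, and replacing $T$ by $-T$ interchanges them.
So we may assume that $\alpha$ is non-zero somewhere in $(0,n)$, where $n$ is the least positive
integer with $\beta(n)\ne0$. Let $\gamma$ be the $n$-periodic function which agrees with $\alpha$
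on $[0,n)$. By \eqref{6.5} with $b=-n$ it agrees with $\alpha$ on $(-n,n)$. Hence it is odd and
non-zero.

We claim that $\beta(g)=0$ and $\alpha(g)=\gamma(g)$ for $g\notin\Pi$, which implies \eqref{6.3}.
This is clear for $|g|\le n$. Let $g>n$, $g\notin\Pi$, and assume the claim for integers of
smaller modulus. Suppose that $\beta(g)\ne0$, and choose $\varepsilon\in\{\pm1\}$ different from
$\gamma(g)$. If $0<a<n$ and $\gamma(a)=\varepsilon$, then $a-g\notin\Pi$ and $|a-g|<g$. So
\eqref{6.5} with $b=-g$ gives $\gamma(a-g)=\varepsilon$. By periodicity and \eqref{6.4} we get
$g\in\Pi$, a contradiction. Hence $\beta(g)=0$. Now \eqref{6.5} with $b=n$ gives
$\alpha(g)=\alpha(g-n)=\gamma(g)$. The claim for $-g$ follows by oddness.
\end{proof}

So far only the odd part of $x$ is known to be periodic outside a proper subgroup. To obtain
the same for $x$ itself we use tuples of arbitrary length.

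\begin{lemma}\label{L6.3}
In the situation of Lemma \ref{L6.2} there is a subgroup $H$ with
$S\triangle T\subseteq H\subseteq\Pi$ such that $S\setminus H$ is a union of cosets of $H$.
\end{lemma}

\begin{proof}
Let $H$ be a subgroup. Call a tuple \emph{$H$-irreducible} if no non-empty proper subfamily of
its entries has its sum in $H$. Call $h\in H$ \emph{$H$-balanced} if $\nu_S(m)=\nu_{-S}(m)$ for
all $H$-irreducible $m$ with sum $h$. Call $H$ \emph{good} if it is generated by $H$-balanced
elements.

\smallskip
\emph{Step 1. The subgroup $H$ generated by $S\triangle T$ is good.}
Let $h\in S\triangle T$, and let $m$ be $H$-irreducible with sum $h$. Apply \eqref{6.2} to the
closed tuple $(m,-h)$. If the entry $-h$ is placed neither first nor last, all inner sums lie
outside $H$, where $x=y$. These arrangements contribute equally to both sides. By \eqref{6.1}
the others contribute
\[
   x(h)\nu_S(m)+x(-h)\nu_{-S}(m)\quad\text{and}\quad y(h)\nu_S(m)+y(-h)\nu_{-S}(m),
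\]
where we used $\nu_{\pm T}(m)=\nu_{\pm S}(m)$. Hence $\beta(h)(\nu_S(m)-\nu_{-S}(m))=0$, and $h$
is $H$-balanced.

\smallskip
This subgroup is non-zero, and it lies in $\Pi$ by \eqref{6.3}. So we can choose a maximal good
subgroup with $S\triangle T\subseteq H\subseteq\Pi$, and from now on $H$ denotes this one. Call a
pair $(u,h)$ a \emph{defect} if $u\notin H$, $h$ is $H$-balanced and $x(u)\ne x(u-h)$. We have to
show that there are no defects. Let $H'$ be generated by $H$ and the first entries of all
defects. Outside $H'$ the function $x$ is invariant under $H$.

\smallskip
\emph{Step 2. The subgroup $H'$ is good.}
Every $H$-balanced element is $H'$-balanced. It therefore suffices to show that $h-u$ is
$H'$-balanced for each defect $(u,h)$. Let $m$ be $H'$-irreducible with sum $h-u$. Then $(m,u)$
is $H$-irreducible with sum $h$, so $\nu_S(m,u)=\nu_{S+h}(m,u)$ by \eqref{6.1}. If $u$ is placed
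neither first nor last, all inner sums lie outside $H'$, where $S$ and $S+h$ agree. The remaining
arrangements give
\[
   x(h-u)\nu_S(m)+x(u)\nu_{S-u}(m)=x(-u)\nu_{S+h}(m)+x(u-h)\nu_{S+h-u}(m).
\]
By the invariance of $x$ outside $H'$ and by \eqref{6.1} we have $\nu_{S+h}(m)=\nu_S(m)$ and
$\nu_{S-u}(m)=\nu_{S+h-u}(m)=\nu_{-S}(m)$. Consequently
\[
   [x(h-u)-x(-u)]\,\nu_S(m)+[x(u)-x(u-h)]\,\nu_{-S}(m)=0 .
\]
For the tuple $m=(h-u)$ of length one both numbers $\nu$ are equal to one. So the two brackets are
opposite, and they are non-zero because $(u,h)$ is a defect. Hence $\nu_S(m)=\nu_{-S}(m)$ for all
$m$ under consideration.

\smallskip
\emph{Step 3. We have $H'\subseteq\Pi$.}
Suppose that $(u,h)$ is a defect with $u\notin\Pi$, and put $\tau(g)=x(g)-x(g-h)$. If
$\gamma(g)\ne0$, then $\gamma(g)$ determines $x(g)$ by \eqref{6.3}, so $\tau(g)=0$. In particular
$\gamma(u)=0$.

Let $\gamma(r)=1$ and $s=h-u-r$. Then $s\notin\Pi$, since $\gamma(u)\ne\gamma(-r)$. Thus
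$m=(u,r,s)$ is $H$-irreducible with sum $h$. By \eqref{6.3} we have
$x(-m_j)=x(m_j)-\gamma(m_j)$ and $x(h-m_i)=x(m_i-h)-\gamma(m_i)$. Therefore
\begin{align*}
   0=\nu_{-S}(m)-\nu_S(m)&=\sum_{i\ne j}\big[x(-m_j)x(m_i-h)-x(m_j)x(h-m_i)\big]\\
     &=\sum_{i\ne j}\gamma(m_j)\tau(m_i)=\tau(u)\big(1-\gamma(u+r)\big)+\tau(s).
\end{align*}
Replace $r$ by $r+jh$ and sum over $0\le j<N$. The first term on the right does not depend on
$j$. The terms $\tau(s-jh)$ telescope to a number of modulus at most one. Letting $N\to\infty$ we
obtain $\gamma(u+r)=1$. As $r\in\{\gamma=1\}$ was arbitrary, \eqref{6.4} gives $u\in\Pi$, a
contradiction.

\smallskip
By Steps 2 and 3 and by maximality, $H'=H$. So there are no defects.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6.1}]
Obviously (i) implies (ii). Assume (ii), and hence \eqref{6.2}. If $T=\pm S$, take $H_1=\{0\}$.
Otherwise Lemmas \ref{L6.2} and \ref{L6.3} provide a subgroup $H_1=d\Z$, $d\ge2$, such that
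$S\setminus H_1$ is a union of its cosets and $T\setminus H_1=\pm(S\setminus H_1)$. The sets
$\{n:dn\in S\}$ and $\{n:dn\in T\}$ again satisfy \eqref{6.2}. Iteration yields the chain in
(iii).

Now assume (iii). Let $R\subseteq\Z\setminus d\Z$ be any union of cosets of $d\Z$, $d\ge1$, and
let $Y_n$ be the difference between $X_{dn}$ and its projection onto the closed span of $X_g$,
$g\in R$. The sequence $(Y_n)$ is univariate and weakly stationary. For
$B\subseteq\Z\setminus\{0\}$ its prediction error from $B$ is the error of $(X_n)$ from
$R\cup dB$. Hence
\[
   \delta_{R\cup dB}=\delta_{R\cup(-dB)} .
\]
Apply such reflections successively within $H_0,H_1,\dots,H_k$, as required by the signs in
(iii). We get a set which has the same error as $S$ and agrees with $T$ outside $H_{k+1}$. Every
finite subset of $T$ lies in one of these sets, so $\delta_S\le\delta_T$. Condition (iii) is
symmetric in $S$ and $T$, and (i) follows.
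\end{proof}

\begin{thebibliography}{99}

\bibitem{BLS} {\sc S.~Barbieri, S.~Labb\'e, \v S.~Starosta}, A characterization of Sturmian
sequences by indistinguishable asymptotic pairs, European J.~Combin. {\bf 95} (2021), 103318.

\bibitem{BTW} {\sc L.~J.~Billera, H.~Thomas, S.~van Willigenburg}, Decomposable compositions,
symmetric quasisymmetric functions and equality of ribbon Schur functions, Adv.~Math. {\bf 204}
(2006), 204--240.

\bibitem{BILT} {\sc A.~Boussa\"{\i}ri, P.~Ille, G.~Lopez, S.~Thomass\'e}, The $C_3$-structure of
the tournaments, Discrete Math. {\bf 277} (2004), 29--43.

\bibitem{CKG} {\sc Y.~Chen, J.~Karlsson, T.~T.~Georgiou}, The role of the time-arrow in
mean-square estimation of stochastic processes, arXiv:1507.08334.

\bibitem{FK} {\sc M.~Frank, L.~Klotz}, A duality method in prediction theory of multivariate
stationary sequences, arXiv:math/0106056.

\bibitem{FKL} {\sc M.~Frank, L.~Klotz, A.~Lasarow}, Extremal representations of functions of
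matrices and applications to multivariate prediction, arXiv:2606.19359.

\bibitem{Fu} {\sc L.~Fuchs}, Partially Ordered Algebraic Systems, Pergamon Press, Oxford, 1963.

\bibitem{HL} {\sc H.~Helson, D.~Lowdenslager}, Prediction theory and Fourier series in several
variables, Acta Math. {\bf 99} (1958), 165--202.

\bibitem{Ka} {\sc M.~Kac}, Toeplitz matrices, translation kernels and a related problem in
probability theory, Duke Math.~J. {\bf 21} (1954), 501--509.

\bibitem{Wh} {\sc P.~Whittle}, On the fitting of multivariate autoregressions, and the
approximate canonical factorization of a spectral density matrix, Biometrika {\bf 50} (1963),
129--134.

\bibitem{WM} {\sc N.~Wiener, P.~Masani}, The prediction theory of multivariate stochastic
processes, I, Acta Math. {\bf 98} (1957), 111--150.

\end{thebibliography}

\end{document}
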